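# Bimodality of self-exciting long-memory processes: a sharp bound with application to streamflow discharge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superpositions of continuous-state branching processes with immigration (supCBI processes) serve as benchmark models of discharge in robust river management. Observed probability densities sometimes have two peaks that a fitted model misses. We determine how bimodal a supCBI density can be. Over all jump measures, jump frequencies, and memory structures with branching ratio $n<1$, the supremum of the ratio between the lower of two peaks and the valley separating them equals the maximum $R(n)$ of the solution to an explicit delay equation. We have $R(n)=e^n$ exactly when $ne^n\le1$, and $R(n)\sim 1/(e(1-n))$ as $n\to1$. This is a sharp quantitative extension of the unimodality theorem for one-sided self-decomposable laws, which corresponds to $n=0$. It also applies to the intensity of every stationary marked Hawkes process with an exponential kernel. For each $n>0$, infinitely many peaks are possible, but the product of all valley-to-peak rises is at most $1/(1-n)$. As an application, we bound from below the model ambiguity needed to cover a bimodal record.

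## 1. Introduction

### 1.1 Background

Rules for abstracting or diverting river water are often designed from the stationary probability density function (PDF) of the discharge. Superpositions of Ornstein–Uhlenbeck (supOU) processes combine a tractable PDF with a long memory (Barndorff-Nielsen, 2001). The supCBI process adds self-excitation, so that one flood event makes further events more likely (Yoshioka, 2022).

Yoshioka et al. (2026) used the supCBI process as the benchmark in a distributionally robust diversion problem. At one of their sites, the fitted PDF has one peak and the empirical PDF appears to have two. They regard this mismatch as a reason to optimize under ambiguity. It leaves open whether the mismatch belongs to their calibration or to the whole model class.

Without self-excitation, the answer is classical. The marginal law is self-decomposable, and such laws are unimodal by Wolfe (1971) on the half-line and Yamazato (1978) on the line. With self-excitation, the marginal is the stationary law of a CBI process. Keller-Ressel and Mijatović (2012) described the Lévy measures, supports, and boundary behavior of these laws, and showed that they need not be self-decomposable.

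Beyond self-decomposability, unimodality of infinitely divisible laws is delicate (Watanabe, 1994; Sato, 1999). State-dependent jump rates are also known to produce bimodal PDFs (Porporato and D'Odorico, 2004; Mackey et al., 2013). These studies give criteria and examples. We know of no earlier bound on the size of the departure from unimodality that is uniform over the jump measure.

### 1.2 Objective and contribution

We ask how deep a valley a supCBI PDF can have when the strength of self-excitation is prescribed. The main result, **Proposition 3**, solves this extremal problem for every branching ratio $n\in[0,1)$. The jump measure needs only a finite first moment and may have infinite activity.

We also study the number of peaks. Arbitrarily weak self-excitation can create infinitely many (**Proposition 4**), but their rises are jointly bounded (**Proposition 5**). We then locate the threshold for bimodality in the tempered stable family (**Proposition 6**) and quantify the ambiguity that recalibration cannot remove (**Proposition 7**).

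The starting point of the proof, comparing an integral equation at the first mode with the same equation at later points, comes from the classical unimodality proofs (Wolfe, 1971; Section 53 of Sato, 1999). The new step is to restart the equation at a suitably chosen level. Some of the jumps are then absorbed into the recession term. The remaining ones are dominated by a model with constant jumps and no larger branching ratio.

**Section 2** introduces the marginal law. **Section 3** states the extremal problem and its solution. **Section 4** gives applications, and **Section 5** concludes. All proofs are in **Appendix A**.

## 2. Mathematical model

### 2.1 supCBI process

Let $\nu$ be a measure on $(0,\infty)$ with $0<M_1=\int z\,\nu(\mathrm dz)<\infty$. Let $\pi$ be a probability measure on $(0,\infty)$ with $\int\rho^{-1}\pi(\mathrm d\rho)<\infty$. Take $A>0$ and $B\ge0$ such that the *branching ratio* satisfies

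$$n=BM_1<1. \tag{1}$$

The supCBI process is the limit in law of sums $X_t=\underline X+\sum_iY_t^{(i)}$ of independent stationary components. The component $Y^{(i)}$ decays at rate $\rho_i$ and jumps with intensity $(c_iA+\rho_iBY^{(i)}_{t-})\nu(\mathrm dz)$, where $\sum_ic_i\delta_{\rho_i}$ approximates $\pi$.

Set $\phi(u)=\int(1-e^{-uz})\nu(\mathrm dz)$. A change of variable in Eqs. (16)–(17) of Yoshioka et al. (2026) gives

$$\mathcal L(\lambda)=\mathbb E\left[e^{-\lambda(X_t-\underline X)}\right]=\exp\left(-A\int_0^\infty\frac{\pi(\mathrm d\rho)}{\rho}\int_0^\lambda\frac{\phi(u)}{u-B\phi(u)}\,\mathrm du\right),\quad\lambda\ge0. \tag{2}$$

We use no other property of the process. The minimum discharge $\underline X$ only translates the law, and $\pi$ only rescales $A$. Hereafter we set $\underline X=0$ and write $A$ for $A\int\rho^{-1}\pi(\mathrm d\rho)$. All results therefore hold for every memory structure.

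***Remark 1*** Consider a stationary Hawkes process (Hawkes, 1971; Oakes, 1975) with intensity $\lambda_0+\sum_{t_i<t}\xi_ie^{-\rho(t-t_i)}$ and i.i.d. marks $\xi_i$ of law $\nu$. Its intensity minus $\lambda_0$ has the above law with $A=\lambda_0/\rho$ and $B=1/\rho$. Then $n$ is the usual branching ratio.

### 2.2 Balance equation

Write $N(s)=\nu((s,\infty))$. For a function $f$ vanishing on $(-\infty,0)$, set

$$\mathcal Tf(x)=\int_0^x(A+Bt)N(x-t)f(t)\,\mathrm dt=\int_0^\infty\nu(\mathrm dz)\int_{x-z}^x(A+Bt)f(t)\,\mathrm dt. \tag{3}$$

The next statement is the familiar balance between downward and upward crossings of a level.

***Proposition 1*** *The law $P$ defined by (2) has a PDF $p$ that is continuous and positive on $(0,\infty)$, and*

$$xp(x)=\mathcal Tp(x),\quad x>0. \tag{4}$$

For constant jumps, $\nu=\delta_1$ and $B=n$, equation (4) gives

$$p(x)=C_Ax^{A-1}e^{nx},\quad 0<x\le1, \tag{5}$$

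with a constant $C_A>0$. If $1-n<A<1$, this function first decreases and then increases. Thus unimodality can fail for every $n>0$.

## 3. Extremal problem

### 3.1 Formulation

We measure bimodality by the *valley ratio*

$$V(p)=\sup_{0<x<y<x'}\frac{\min\{p(x),p(x')\}}{p(y)}. \tag{6}$$

We have $V(p)\ge1$, with equality exactly when $p$ is unimodal. Moreover, $V(p)\le C$ holds if and only if

$$\min\{P(I_1),P(I_3)\}\le C\,P(I_2) \tag{7}$$

for all disjoint intervals $I_1<I_2<I_3$ of equal length. One implication follows by averaging, and the other by shrinking the intervals. A bound on $V$ therefore constrains every histogram with equal bins. The problem is to maximize $V(p)$ over $(A,B,\nu)$ subject to $BM_1=n$.

### 3.2 Extremal profile

Let $g=g_n$ be the PDF for $\nu=\delta_1$, $A=1$, and $B=n$, rescaled so that $g(0+)=1$. Equivalently, $g$ is the continuous solution to

$$g(x)=e^{nx}\quad(0\le x\le1),\qquad g'(x)=ng(x)-\frac{1+n(x-1)}{x}\,g(x-1)\quad(x>1). \tag{8}$$

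For $n=0$, this is the Dickman function. Define

$$R(n)=\max_{x\ge0}g_n(x),$$

and let $n_*=0.5671\ldots$ solve $n_*e^{n_*}=1$.

***Proposition 2*** *The function $R$ is nondecreasing on $[0,1)$, and*

$$e^n\le R(n)\le\frac1{1-n},\qquad\lim_{n\to1}(1-n)R(n)=\frac1e. \tag{9}$$

*The equality $R(n)=e^n$ holds if and only if $n\le n_*$.*

### 3.3 Sharp bound

The following is our main result.

***Proposition 3*** *Let $p$ be a supCBI PDF with branching ratio $n\in[0,1)$. There is $a\in[0,AM_1/(1-n)]$ such that $p$ is nondecreasing on $(0,a]$ and*

$$p(x)\le R(n)\,p(y)\quad\text{whenever }a<y<x. \tag{10}$$

*The constant is optimal for every $n$, and*

$$\sup\{V(p):BM_1=n\}=R(n). \tag{11}$$

*The supremum is approached by $\nu=\delta_1$, $B=n$, and $A\uparrow1$.*

Since $R(0)=1$, the case $B=0$ is Wolfe's theorem for laws with a finite mean. The extremal value $A=1$ means that external events occur once per recession time. This is the boundary between the erratic and persistent flow regimes of Botter et al. (2013).

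***Remark 2*** In the supCBI model, external and self-excited jumps share the measure $\nu$. This is essential. For CBI processes with unrelated immigration and branching measures, $V$ is unbounded at every fixed $n\in(0,1)$; see **Appendix A**.

### 3.4 Number of peaks

Every sufficiently small smooth ripple occurs in a supCBI PDF.

***Proposition 4*** *Let $n\in(0,1)$, and let $\chi$ be smooth with compact support in $(0,n)$. For every sufficiently small $\delta>0$, there is a probability measure $\nu$ with mean $n$ such that the PDF with $A=B=1$ is proportional to $1+\delta\chi$ on $(0,n]$. In particular, every positive branching ratio admits a PDF with infinitely many strict local maxima.*

However, only a limited number of peaks can be pronounced.

***Proposition 5*** *Let $p$ be a supCBI PDF with branching ratio $n$. If $0<x_0<y_1<x_1<\dots<y_m<x_m$ and $p(x_0)>p(y_1)$, then*

$$\prod_{i=1}^m\frac{p(x_i)}{p(y_i)}\le\frac1{1-n}. \tag{12}$$

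By (9) and (11), this bound is optimal to first order as $n\to0$, and optimal up to a factor $e$ as $n\to1$.

## 4. Applications

### 4.1 Tempered stable jumps

Yoshioka et al. (2026) identify their models within the family

$$\nu(\mathrm dz)=z^{-1-\alpha_\nu}e^{-\beta_\nu z}\,\mathrm dz,\qquad\alpha_\nu<1,\quad\beta_\nu>0. \tag{13}$$

***Proposition 6*** *Fix $n\in(0,1)$ and a measure of the form (13). The PDF is unimodal for all $A>0$ if and only if $\alpha_\nu\ge-1$. Furthermore, the supremum in (11) is unchanged when $\nu$ is restricted to the family (13).*

The sufficiency of $\alpha_\nu\ge-1$ is a routine consequence of known facts on Bernstein functions. We include it to complete the classification.

### 4.2 Ambiguity that recalibration cannot remove

Let $D(Q\,\|\,P)$ be the relative entropy of a distorted law $Q$ with respect to the benchmark $P$. This is the penalty used in the robust diversion problem.

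***Proposition 7*** *Fix $n\in[0,1)$. Let $Q$ be a probability law, and let $I_1<I_2<I_3$ be disjoint intervals of equal length such that*

$$\delta=\min\{Q(I_1),Q(I_3)\}-R(n)\,Q(I_2)>0.$$

*Then every supCBI law $P$ with branching ratio at most $n$, whatever its $\underline X$, $A$, $\nu$, and $\pi$, satisfies*

$$D(Q\,\|\,P)\ge\frac{2\delta^2}{(1+R(n))^2}. \tag{14}$$

Three bin probabilities thus give a lower bound on the radius of any relative entropy ball that is centered at such a benchmark and contains $Q$.

### 4.3 Identified models

For (13), $M_1=\Gamma(1-\alpha_\nu)\beta_\nu^{\alpha_\nu-1}$. **Table 1** evaluates our bounds at the parameter values in Table B.2 of Yoshioka et al. (2026).

**Table 1.** Branching ratios and bounds at the two study sites.

| | $\alpha_\nu$ | $B$ | $M_1$ | $n$ | $R(n)$ | $1/(1-n)$ |
|---|---|---|---|---|---|---|
| Case 1 | 0.852 | 0.0285 | 14.0 | 0.40 | 1.49 | 1.67 |
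| Case 2 | 0.803 | 0.0236 | 16.9 | 0.40 | 1.49 | 1.67 |

Both values of $\alpha_\nu$ exceed $-1$, so no adjustment of the other parameters could have produced a second peak. Suppose instead that the jump measure is arbitrary and $n=0.40$ is retained. Every valley then remains at least 67% as high as the lower of the two peaks around it. At most two valleys can be followed by a rise of 20% or more.

## 5. Conclusion

We determined the largest possible valley ratio of a supCBI PDF at every branching ratio. The bound does not depend on the memory, and constant jumps are asymptotically extremal. Self-excitation can explain a shallow second peak. A deep valley requires a nearly critical model or a mechanism outside the model class.

We have not determined the best constant for the product in (12), which lies between $R(n)$ and $1/(1-n)$. We have also not analyzed the discharge records themselves. A statistical test based on (7) would have to account for sampling error under long memory.

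## Appendices

### Appendix A: Proofs of propositions and lemmas

***Proof of Proposition 1***

The Laplace transform of $N$ is $\phi(u)/u$, and $\int N=M_1$. Expanding a geometric series shows that $A\phi(u)/(u-B\phi(u))$ is the Laplace transform of the integrable function $k=A\sum_{j\ge1}B^{j-1}N^{*j}$. Hence

$$-\ln\mathcal L(\lambda)=\int_0^\infty(1-e^{-\lambda x})\frac{k(x)}x\,\mathrm dx,\qquad k\ge AN. \tag{15}$$

The right-hand side tends to infinity with $\lambda$, so $P(\{0\})=0$. Differentiating (2) gives

$$-\mathcal L'(\lambda)=\frac{\phi(\lambda)}\lambda\big(A\mathcal L(\lambda)-B\mathcal L'(\lambda)\big).$$

By Laplace inversion, $P$ has a density satisfying (4) almost everywhere.

If $N$ is bounded, then $\mathcal Tp$ is continuous, being the convolution of a bounded function with an integrable one. If $N$ is unbounded, then $k\ge2$ near zero. The characteristic function of $P$ is then $O(|\xi|^{-2})$, so $p$ is bounded and continuous, and $\mathcal Tp$ is continuous. In both cases, a version of $p$ continuous on $(0,\infty)$ satisfies (4) everywhere.

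Suppose $p(x_0)=0$ for some $x_0>0$, and choose $\varepsilon>0$ with $N(\varepsilon)>0$. By (4), $p$ vanishes on $[x_0-\varepsilon,x_0]\cap(0,\infty)$. Iteration gives $P([0,x_0])=0$. This contradicts $-\ln\mathcal L(\lambda)=o(\lambda)$, which follows from (15). □

We next prove a comparison principle for (8). Derivatives at the point 1 are taken from the right. Since $g$ is positive and integrable,

$$x_*=\inf\{x>1:g'(x)\le0\}$$

is finite. Call $s>0$ a *record point* of a function $m$ if $m(r)<m(s)$ for all $r<s$.

***Lemma A.1*** *Let $m$ be continuous and nondecreasing on $[0,\infty)$, with $m(0)=1$. Suppose that*

$$s\,m(s)\le\int_{(s-1)_+}^s(1+nr)\,m(r)\,\mathrm dr \tag{16}$$

*at every record point $s$. Then $m\le g(x_*)$.*

***Proof of Lemma A.1***

Put $R_*=g(x_*)$ and $w(s)=g(\min\{s,x_*\})$. The function $w$ is nondecreasing. We claim that

$$s\,w(s)\ge\int_{(s-1)_+}^s(1+nr)\,w(r)\,\mathrm dr,\quad s\ge0. \tag{17}$$

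This implies the lemma. Indeed, for $\varepsilon>0$, a first point at which $m=(1+\varepsilon)w$ would be a record point of $m$. At that point, (16) and (17) would give $sm(s)<(1+\varepsilon)sw(s)$, a contradiction.

Equality holds in (17) for $s\le x_*$, by (4). For $s>x_*$, the derivative of the left-hand side minus the right-hand side is

$$s\left(\frac{1+nt}{1+t}\,w(t)-nR_*\right),\qquad t=s-1.$$

This is nonnegative for $t\ge x_*$. Set

$$\psi(t)=\frac{1+nt}{1+t}\,g(t)=ng(t)+\frac{1-n}{1+t}\,g(t),$$

so that $g'(x)=ng(x)-\psi(x-1)$ for $x\ge1$. It remains to show

$$\psi(t)\ge nR_*,\quad x_*-1\le t\le x_*. \tag{18}$$

*Case $n\le1/2$.* Here $g'(1)=ne^n-1<0$, so $x_*=1$ and $R_*=e^n$. For $t\in[0,1]$,

$$\psi(t)\ge\frac{1+2nt}{1+t}\ge n+\frac12\ge2n\ge ne^n.$$

*Case $n>1/2$.* We have

$$\frac{\psi'(t)}{\psi(t)}=\frac{g'(t)}{g(t)}-\frac{1-n}{(1+t)(1+nt)}. \tag{19}$$

On $[0,1)$, this is at least $2n-1>0$. Let $t_0=\inf\{t>1:\psi'(t)\le0\}$, which is finite because $\psi$ is positive and integrable. Then $\psi$ is strictly increasing on $[0,t_0]$, and $\psi'(t_0)\le0$.

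Let $t_0\le t\le x\le t_0+1$. Since $\psi(x-1)\ge\psi(t-1)$, we have $g'(x)\le g'(t)+n(g(x)-g(t))$. Integrating this differential inequality gives

$$n\big(g(x)-g(t)\big)\le g'(t)\big(e^{n(x-t)}-1\big).$$

If $\psi'(t)\le0$, then (19) and $e^n-1<1+n\le1+nt$ show that the right-hand side is less than $(1-n)g(t)/(1+t)$. Therefore

$$ng(x)<\psi(t)\quad\text{if }t_0\le t\le x\le t_0+1\text{ and }\psi'(t)\le0. \tag{20}$$

Taking $t=t_0$ and $x=t_0+1$ gives $g'(t_0+1)<0$. Hence $x_*\le t_0+1$.

Inequality (18) holds at $x_*-1$ because $g'(x_*)\le0$, and at $x_*$ because $\psi\ge ng$. If it failed somewhere, $\psi$ would have an interior minimum point $t$ with $\psi(t)<nR_*$. Necessarily $t>t_0$ and $\psi'(t)=0$. This contradicts (20) with $x=x_*$. □

***Proof of Proposition 2***

For $n'\le n$, the running maximum of $g_{n'}$ satisfies (16) at its record points. **Lemma A.1** therefore gives both $R(n)=g_n(x_*)$ and $R(n')\le R(n)$.

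Clearly $R(n)\ge g(1)=e^n$, with equality exactly when $x_*=1$. Since $g'(1)=ne^n-1$, equality holds for $n<n_*$ and fails for $n>n_*$. For $n=n_*$, we have $g'(1)=0$ and $g''(1)=-\psi'(0)=1-2n<0$, so again $x_*=1$.

Extend $g$ by zero to the negative axis. Then

$$g'(x)\le n\big(g(x)-g(x-1)\big),\quad x>0. \tag{21}$$

Integration over $(0,x_*)$ yields $R(n)-1\le nR(n)$, which is the upper bound in (9).

For the limit, put $b=1-n$ and $\Psi(u)=u-n(1-e^{-u})$. The Laplace transform of $g$ is

$$\hat g(\lambda)=\frac1{\Psi(\lambda)}\exp\left(-b\int_\lambda^\infty\frac{e^{-u}}{\Psi(u)}\,\mathrm du\right). \tag{22}$$

Indeed, both sides have logarithmic derivative $-(1-e^{-\lambda})/\Psi(\lambda)$ and are asymptotic to $1/\lambda$ at infinity.

As $b\to0$, we have $\Psi(bu)/b^2\to u+u^2/2$. Also, $\Psi(u)\ge nu^2e^{-u}/2$. Dominated convergence gives $b^2\hat g(b\lambda)\to2/(\lambda+2)^2$. By the continuity theorem for Laplace transforms, the integrals of $G_b(x)=b\,g(x/b)$ over subintervals of $[0,1]$ converge uniformly to those of $2xe^{-2x}$. The maximum of the latter function is $1/e$, attained at $1/2$. Hence $\liminf bR(n)\ge1/e$.

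For the reverse bound, (4) at $x_*$ gives $x_*\le1+nx_*$, so $bx_*\le1$. We have $g'\le e$ on $(0,1)$. By (21), $g'(x)\le n\int_{x-1}^xg'$ for $x\ge1$, so $g'\le e$ on all of $(0,x_*)$.

Fix $\varepsilon>0$. If $bx_*<\varepsilon$, then $bR(n)\le b+e\varepsilon$. Otherwise,

$$\varepsilon\big(bR(n)-e\varepsilon\big)\le\int_{bx_*-\varepsilon}^{bx_*}G_b(x)\,\mathrm dx\le\frac\varepsilon e+o(1).$$

Letting $b\to0$ and then $\varepsilon\to0$ completes the proof. □

Call $\nu$ *regular* if it has a smooth density with compact support in $(0,\infty)$ and $AN(0)>1$. For regular $\nu$ and $f$ continuous on $\mathbb R$,

$$(\mathcal Tf)'(x)=\int_0^\infty\big[(A+Bx)f(x)-(A+B(x-z))f(x-z)\big]\nu(\mathrm dz). \tag{23}$$

***Lemma A.2***

*(a) Every law (2) is a weak limit of laws with regular jump measures and the same $A$, $B$, and $M_1$.*

*(b) If $\nu$ is regular, then $p$ is smooth on $(0,\infty)$ and $p(0+)=0$. The derivative $p'$ is positive up to its first positive zero $a$, and $a\le AM_1/(1-n)$.*

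*(c) In case (b), $F(t)=p(\min\{t,a\})/p(a)$ is the continuous distribution function of a random variable $\tau\in(0,a)$. The function $\Delta(x)=xF(x)-\mathcal TF(x)$ is $C^1$ on $(0,\infty)$, and $\Delta(a)=\Delta'(a)=0$.*

***Proof of Lemma A.2***

(a) Truncate and mollify $\nu$, and add a smooth bump of mass $2/A$ inside $(0,1/j)$. Multiply by a constant tending to 1 to restore the first moment. This gives regular measures $\nu_j$, for large $j$, with $z\nu_j(\mathrm dz)\to z\nu(\mathrm dz)$ weakly. Thus $\phi_j\to\phi$ pointwise. The integrand in (2) is bounded by $M_1/(1-n)$, so the Laplace transforms converge.

(b) Near zero, $N$ is constant, and (4) gives $p(x)=Cx^{AN(0)-1}e^{BN(0)x}$. Smoothness follows by repeatedly differentiating (4) using (23). A first zero of $p'$ exists because $p$ is integrable. At that point, (4) gives $a\le(A+Ba)M_1$.

(c) The function $F$ is $C^1$ on $(0,\infty)$ because $p'(a)=0$. By (4), $\Delta$ vanishes on $(0,a]$. □

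***Proof of Proposition 3***

In Steps 1–3, $\nu$ is regular, and $a,F,\tau,\Delta$ are as in **Lemma A.2**.

*Step 1: Restarting the equation.* Fix $y\ge a$. We show that $p\le R(n)p(y)$ on $[y,\infty)$. Replacing $y$ by a minimum point of $p$ on $[a,y]$ only strengthens this claim. We may therefore assume that $p\ge p(y)F$ on $[0,y]$.

Define the continuous function

$$f=F\ \text{ on }(-\infty,y],\qquad f=p/p(y)\ \text{ on }[y,\infty).$$

The difference $f_0=p/p(y)-f$ is nonnegative and supported in $[0,y]$. Since $N$ is nonincreasing, (4) gives

$$xf(x)-\mathcal Tf(x)=\mathcal Tf_0(x)\le\mathcal Tf_0(y)=\Delta(y),\quad x\ge y.$$

Let $c$ maximize $\Delta$ on $[a,y]$. Since $\Delta(a)=\Delta'(a)=0$, we have $\Delta(c)\ge0$ and $\Delta'(c)\ge0$. Moreover,

$$xf(x)\le\Delta(c)+\mathcal Tf(x),\quad x\ge c. \tag{24}$$

*Step 2: Splitting the jumps.* Define

$$\tilde\nu(\mathrm dz)=\big(1-F(c-z)\big)\nu(\mathrm dz),\qquad\Lambda=\tilde\nu((0,\infty)),\qquad\tilde n=B\int z\,\tilde\nu(\mathrm dz),\qquad d=1-n+\tilde n.$$

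Then $1-d=B\int zF(c-z)\nu(\mathrm dz)$, and (23) gives $\Delta'(c)=d-(A+Bc)\Lambda$. From $\Delta'(c)\ge0$ and $\tilde n\le n$, we obtain

$$\frac{(A+Bc)\Lambda}d\le1,\qquad\frac{\tilde n}d\le n. \tag{25}$$

Put $H(t)=1$ for $t\le c$ and $H(t)=\max_{[c,t]}f$ for $t\ge c$. Then $f(t)\le\mathbb P(\tau\le t)H(t)$. Fix $x=c+u$ with $u>0$, and a jump size $z$. We have

$$\int_{x-z}^x(A+Bt)f(t)\,\mathrm dt\le\mathbb E\int_{\max\{\tau,x-z\}}^x(A+Bt)H(t)\,\mathrm dt.$$

On the event $\{\tau\le c-z\}$, the last integral is at most

$$H(x)\left(\int_{c-z}^c(A+Bt)\,\mathrm dt+Buz\right).$$

On the event $\{\tau>c-z\}$, it is at most

$$H(x)\int_\tau^c(A+Bt)\,\mathrm dt+U(z),\qquad U(z)=\int_{\max\{c,x-z\}}^x(A+Bt)H(t)\,\mathrm dt.$$

Taking expectations and integrating against $\nu$ yields

$$\mathcal Tf(x)\le H(x)\big(\mathcal TF(c)+(1-d)u\big)+\int U(z)\,\tilde\nu(\mathrm dz).$$

Insert this into (24), and use $\Delta(c)\le H(x)\Delta(c)$ and $\Delta(c)+\mathcal TF(c)=c$. At a record point $x$ of $H$, we have $f(x)=H(x)$, and so

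$$d\,u\,H(x)\le\int U(z)\,\tilde\nu(\mathrm dz). \tag{26}$$

*Step 3: Reduction to constant jumps.* If $\Lambda=0$, then (26) excludes record points. Thus $H\equiv1$, and the claim follows.

Otherwise, let $\ell=\Lambda^{-1}\int z\,\tilde\nu(\mathrm dz)$. The function $U$ is concave because $(A+Bt)H(t)\mathbb I(t\ge c)$ is nondecreasing in $t$. By Jensen's inequality, the right-hand side of (26) is at most $\Lambda U(\ell)$.

Set $m(s)=H(c+\ell s)$. At each record point of $m$,

$$s\,m(s)\le\int_{(s-1)_+}^s\left(\frac{(A+Bc)\Lambda}d+\frac{\tilde n}d\,r\right)m(r)\,\mathrm dr.$$

By (25), this implies (16). **Lemma A.1** gives $H\le R(n)$, which proves (10) for regular $\nu$.

*Step 4: General jump measures.* Take the approximating PDFs $p_j$ of **Lemma A.2**, with first modes $a_j$. Along a subsequence, $a_j\to a\in[0,AM_1/(1-n)]$. For $a<y<x$ and large $j$, we have $p_j(x+t)\le R(n)p_j(y+t)$ for all $t\ge0$.

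Average over $t\in[0,\varepsilon]$, let $j\to\infty$, and then let $\varepsilon\to0$. Continuity of $p$ gives (10). The same argument shows that $p$ is nondecreasing on $(0,a]$. Considering $y\le a$ and $y>a$ separately in (6) gives $V(p)\le R(n)$.

*Step 5: Sharpness.* Let $p_A$ be the PDF for $\nu=\delta_1$ and $B=n$. As $A\uparrow1$, its law converges weakly to the law with density $C_1g$. Comparing masses on $[0,1]$ in (5) shows that $C_A\to C_1$. Weak convergence also gives

$$\liminf_{A\uparrow1}\ \sup_{x\ge1}p_A(x)\ge C_1R(n).$$

For $A<1$, we have $p_A(0+)=\infty$. Therefore, for each $y\in(0,1)$,

$$\liminf_{A\uparrow1}V(p_A)\ge\liminf_{A\uparrow1}\frac{\sup_{x\ge1}p_A(x)}{p_A(y)}\ge R(n)e^{-ny}.$$

Letting $y\to0$ proves (11). □

For the next proof, suppose that $\nu$ is a probability measure with a density continuous on $[0,\infty)$. Differentiating (4) gives

$$xp'(x)=(A-1+Bx)p(x)-\int_0^x(A+Bt)p(t)\,|N'(x-t)|\,\mathrm dt. \tag{27}$$

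By (4), $N(x)\int_0^x(A+Bt)p(t)\,\mathrm dt\le xp(x)$. Hence, wherever $N(x)>0$,

$$\frac{p'(x)}{p(x)}=\frac{A-1}x+B-\eta(x),\qquad0\le\eta(x)\le\frac{\max_{[0,x]}|N'|}{N(x)}. \tag{28}$$

***Proof of Proposition 4***

On $[0,n]$, put $f=1+\delta\chi$ and $q(x)=(1+x)f(x)$. Let $N$ solve the Volterra equation

$$N+q'*N=(xf)'.$$

Then $N(0)=1$ and $N'=(xf)''-q'(0)N-q''*N$. For $\delta=0$, the solution is $e^{-x}$. By Gronwall's inequality, $N\to e^{-x}$ in $C^1[0,n]$ as $\delta\to0$.

For small $\delta$, the function $N$ is therefore positive, has a negative derivative, and satisfies $\int_0^nN<n$. Extend it to a nonnegative, nonincreasing $C^1$ function on $[0,\infty)$ with integral $n$. It is the tail of a probability measure $\nu$ with mean $n$. Integrating the Volterra equation shows that $xf=\mathcal Tf$ on $[0,n]$ when $A=B=1$.

Let $p$ be the PDF of this model. By (28), $p'/p$ is bounded on $(0,n]$, so $p(0+)$ exists in $(0,\infty)$. The difference $r=p-p(0+)f$ solves the linear equation (27). Thus $r(0+)=0$ and $|r'(x)|\le C\sup_{(0,x]}|r|$ for a constant $C$. Gronwall's inequality gives $r=0$ on $(0,n]$. □

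***Proof of Proposition 5***

The case $B=0$ follows from **Proposition 3**. Let $B>0$, and first let $\nu$ be regular. Define

$$w=F\ \text{ on }(-\infty,a],\qquad w(x)=\exp\int_a^x\left(\frac{p'(t)}{p(t)}\right)_+\mathrm dt\ \text{ for }x\ge a.$$

We show that $w\le1/(1-n)$.

The ratio $p/w$ is nonincreasing on $(0,\infty)$. By (4) and (23), we therefore have $(xw)'\le(\mathcal Tw)'$ at each $x>a$ where $w'(x)>0$. Put

$$z_0=a+\frac AB,\qquad S=a-\tau,\qquad J(s)=B\int_s^\infty(z_0-z)\,\nu(\mathrm dz)-(1-n).$$

Writing $w$ as a mixture of step functions in (23) gives

$$(\mathcal Tw)'(x)-w(x)=\int_0^x\big[B(x-a)N(x-t)+J(x-t)\big]\,\mathrm dw(t). \tag{29}$$

At $x=a$, this yields $\mathbb E[J(S)]=-\Delta'(a)=0$.

Let $v=w'\,\mathbb I_{(a,\infty)}$ and $u=x-a$. From (29), for every $x>a$,

$$xv(x)\le u\,h(u)+Bu\,(N*v)(x)+(J_+*v)(x), \tag{30}$$

where

$$h(u)=B\,\mathbb E[N(S+u)]+\frac{\big(\mathbb E[J(S+u)]\big)_+}u.$$

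Where $v(x)=0$, inequality (30) holds because its right-hand side is nonnegative. We claim that

$$\int_0^\infty J_+(s)\,\mathrm ds\le a,\qquad\int_0^\infty h(u)\,\mathrm du\le n. \tag{31}$$

For the first bound, note that $J$ is nonincreasing on $[0,z_0]$ and negative on $[z_0,\infty)$. Hence $I(s)=\int_0^sJ$ is concave on $[0,z_0]$, and $\int J_+=I(s_0)$ for some $s_0\le z_0$. Take expectations in $I(s_0)\le I(S)+(s_0-S)J(S)$. Since $\mathbb E[J(S)]=0$,

$$I(s_0)\le\mathbb E\big[I(S)-SJ(S)\big]=\mathbb E\int_0^Sz\big(A+B(a-z)\big)\nu(\mathrm dz)\le\mathcal TF(a)=a.$$

The last inequality follows from $\mathcal TF(a)=\mathbb E\int\nu(\mathrm dz)\int_{\max\{\tau,a-z\}}^a(A+Bt)\,\mathrm dt$ by keeping only $z\le S$.

For the second bound, $S\le z_0$ implies

$$J(S+u)-J(S)=B\int_S^{S+u}(z-z_0)\,\nu(\mathrm dz)\le Bu\,N(z_0)\,\mathbb I(S+u>z_0).$$

Also, $J(S+u)<0$ for $u\ge z_0$. The second term of $h$ therefore has integral at most

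$$BN(z_0)\int_0^{z_0}\mathbb P(S>z_0-u)\,\mathrm du=BN(z_0)\,\mathbb E[S]\le B\,\mathbb E\int_0^SN(s)\,\mathrm ds.$$

The first term has integral $B\,\mathbb E\int_S^\infty N(s)\,\mathrm ds$. The sum is at most $BM_1=n$, which proves (31).

Fix $x'>a$, and put $W=w(x')-1$ and $K=\int_a^{x'}v(t)(t-a)^{-1}\mathrm dt$. Here $K<\infty$ because $p$ is smooth and $p'(a)=0$. Divide (30) by $u$ and integrate over $(a,x')$. In the last convolution, use $(x-a)^{-1}\le(t-a)^{-1}$. By (31),

$$W+aK\le n+nW+aK.$$

Thus $w(x')\le1/(1-n)$. This proves (12) for regular $\nu$ whenever $y_1>a$.

For general $\nu$, use $p_j$ and $a$ from Step 4 of the proof of **Proposition 3**. The assumption $p(x_0)>p(y_1)$ forces $y_1>a$. For small $\varepsilon$, large $j$, and all $(t_1,\dots,t_m)\in[0,\varepsilon]^m$,

$$(1-n)\prod_{i=1}^mp_j(x_i+t_i)\le\prod_{i=1}^mp_j(y_i+t_i).$$

Average over this cube, let $j\to\infty$, and then let $\varepsilon\to0$. □

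***Proof of Proposition 6***

We use two facts about a nonzero complete Bernstein function $f$: the function $u/f(u)$ is complete Bernstein, and $1/f$ is a Stieltjes function (Proposition 7.1 and Theorem 7.3 of Schilling et al., 2012).

If $\alpha_\nu\ge-1$, the density (13) is completely monotone, so $\phi$ is complete Bernstein. The function $u/\phi(u)$ has the value $1/M_1>B$ at zero. Hence $u/\phi(u)-B$ is also complete Bernstein, and $A\phi/(u-B\phi)$ is a Stieltjes function. The function $k$ in (15) therefore has a completely monotone version. Since this version is nonincreasing, $P$ is self-decomposable and hence unimodal (Wolfe, 1971).

Multiplying $\nu$ by a constant while dividing $A$ and $B$ by it does not change $P$. If $\alpha_\nu<-1$, we may thus take $\nu$ to be a gamma law whose density vanishes at zero. By (28), there is $x_0>0$ such that $\eta(x_0)<B/2$ for every $A$. Choose $A\in(0,1)$ with $A>1-Bx_0/2$. Then $p'<0$ near zero and $p'(x_0)>0$, so $p$ is not unimodal.

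Finally, let $\beta_\nu=-\alpha_\nu\to\infty$. The normalized jump laws have mean 1 and converge to $\delta_1$. For fixed $A$ and $B=n$, the laws (2) converge weakly to the law with density $p_A$. By (7), the lower limit of their valley ratios is at least $V(p_A)$. Letting $A\uparrow1$ proves the last assertion. □

***Proof of Proposition 7***

By (7) and **Propositions 2–3**, there is $i\in\{1,3\}$ such that $f=\mathbb I_{I_i}-R(n)\mathbb I_{I_2}$ satisfies $\int f\,\mathrm dP\le0$. On the other hand, $\int f\,\mathrm dQ\ge\delta$. The oscillation of $f$ is $1+R(n)$, so

$$\sup_E|Q(E)-P(E)|\ge\frac\delta{1+R(n)}.$$

Pinsker's inequality, $D(Q\,\|\,P)\ge2\sup_E|Q(E)-P(E)|^2$, gives (14). □

***Proof of Remark 2***

Take unit reversion speed, branching measure $n\delta_1$, and immigration measure $\gamma\delta_Z$, where $1-n<\gamma<1$ and $Z>1$. With $\Psi$ as in (22), the stationary Laplace transform is $\exp(-\int_0^\lambda\gamma(1-e^{-uZ})/\Psi(u)\,\mathrm du)$ (Theorem 2.6 of Keller-Ressel and Mijatović, 2012).

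Inverting as in **Proposition 1** shows that the PDF is proportional on $(0,Z]$ to the solution $G$ of

$$xG(x)=\gamma\int_0^xG(t)\,\mathrm dt+n\int_{(x-1)_+}^xtG(t)\,\mathrm dt,\qquad G(x)=x^{\gamma-1}e^{nx}\ \text{ on }(0,1].$$

The function $G$ does not depend on $Z$, and $G(0+)=\infty$.

Suppose that $G$ is bounded on $[1,\infty)$. Then $\hat G(\lambda)=O(1/\lambda)$ as $\lambda\to0$. The equation, however, gives $\hat G'/\hat G=-\gamma/\Psi$, so $\hat G(\lambda)=\lambda^{-\gamma/(1-n)+o(1)}$. This contradicts $\gamma>1-n$. The valley ratio is at least $\max_{[1,Z]}G/G(1)$, which therefore tends to infinity with $Z$. □
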